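# Strong Consistency of Gaussian Process Regression in Metric Spaces under Minimal Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Koepernik and Pfaff (2021) showed that Gaussian process (GP) regression on a separable metric space is consistent in mean if the kernel is fixed and the noise is Gaussian with known variance. Under an entropy condition, their convergence is uniform on compact sets. We prove almost sure consistency, uniformly on compact sets, for every prior with continuous paths and every design that identifies the reproducing kernel Hilbert space. Both conditions are necessary for consistency of the posterior. The noise may be dependent and misspecified, and hyperparameters such as the noise level or a Matérn length scale may be fitted by any rule within a compact range. We also determine exactly which i.i.d. noise laws give uniform consistency for all such priors: those with an exponential moment on compact domains, and the sub-Gaussian ones on non-compact domains. For almost sure pointwise consistency with bounded kernels and i.i.d. sampling, the exact condition is finite variance.

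**Keywords:** Gaussian process, regression, strong consistency, empirical Bayes, generic chaining

## 1. Introduction

Gaussian process (GP) regression estimates an unknown function by conditioning a Gaussian prior on noisy evaluations. Its formulas require only a kernel, so they can be used on manifolds and on more general metric spaces. They are derived for Gaussian noise of known variance and a kernel chosen in advance. In applications, the noise law is seldom known, and the kernel is usually tuned on the data.

Koepernik and Pfaff (2021) proved consistency on an arbitrary separable metric space. They assume that the true function differs from the prior mean by an element of the reproducing kernel Hilbert space (RKHS), that the Gaussian noise model is correct, and that every non-empty open set is sampled infinitely often. They obtain pointwise $L^2$ convergence of the posterior mean. If Dudley's entropy integral is finite, they also obtain $L^1$ convergence uniformly on compacts. Misspecified variances, uncertain sampling points and error bounds are among the questions they leave open.

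We keep their assumption on the true function and replace the others by conditions that cannot be weakened in general. Our main theorem bounds the largest error, over a compact set, all future sample sizes and all hyperparameter values, by a constant multiple of the present width of the posterior. Almost sure consistency follows for every prior with continuous paths. On compact domains this holds for noise with merely exponential tails, although path continuity is a property of the Gaussian prior alone. Every noise law without an exponential moment makes the conclusion fail for some such prior. A second maximal inequality gives almost sure pointwise convergence under i.i.d. sampling with only two moments.

Section 2 sets up the model, Section 3 states the results, and Section 4 relates them to earlier work. Convergence is proved in Sections 5 and 6 and necessity in Section 7. Section 8 discusses what remains open. Appendix A states the chaining theorems we use.

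## 2. Setup and Model

Let $(T,\rho)$ be a separable metric space. A *kernel* is a continuous, symmetric, positive semi-definite function on $T\times T$. We write $K'\preceq K$ if $K-K'$ is positive semi-definite. The prior is $\mathcal{GP}(m,K)$, the RKHS of $K$ is $H$, and $\psi_t:=K(\cdot,t)$. Throughout, the unknown function $f_0$ satisfies
$$g_0:=f_0-m\in H.$$
Put $\|g\|_C:=\sup_{t\in C}|g(t)|$. We call the prior *continuous on $C$* if $\mathcal{GP}(0,K)$ has a version with continuous paths on $C$.

The observations are
$$y_i=\langle g_0,\phi_i\rangle+\eta_i,\qquad i\in\mathbb N, \tag{1}$$
where the *design* $\phi=(\phi_i)$ is a known, possibly random, sequence in $H$. The main example is *point sampling*. There one observes $f_0(t_i)+\varepsilon_i$ and works with an assumed continuous noise variance $\sigma^2\colon T\to(0,\infty)$. Subtracting $m(t_i)$ and dividing by $\sigma(t_i)$ gives (1) with $\phi_i=\psi_{t_i}/\sigma(t_i)$ and $\eta_i=\varepsilon_i/\sigma(t_i)$.

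**Definition 1** A design is *identifying* if $\sum_i\langle h,\phi_i\rangle^2=\infty$ for every non-zero $h\in H$.

This is the analogue of a classical condition in least squares theory (Wu, 1981).

**Definition 2** The noise has *type $(\nu,b)$*, where $\nu,b\ge0$, if its conditional law given $\phi$ almost surely satisfies
$$\mathbb E\big[e^{\langle w,\eta\rangle}\,\big|\,\phi\big]\le e^{\nu^2\|w\|_2^2/2}$$
for all finitely supported sequences $w$ with $b\|w\|_\infty\le1$.

Such noise is conditionally centred, and $\mathbb E[\langle w,\eta\rangle^2\mid\phi]\le\nu^2\|w\|_2^2$. Centred i.i.d. noise independent of the design has some type $(\nu,b)$ if and only if $\mathbb Ee^{a|\eta_1|}<\infty$ for some $a>0$. One can take $b=0$ if and only if $\mathbb Ee^{a\eta_1^2}<\infty$ for some $a>0$. By Young's inequality, moving averages of such noise with absolutely summable coefficients are covered too.

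**Definition 3** A family of kernels $(K_\theta)_{\theta\in\Theta}$, with $\Theta\subset[0,1]^p$, is *regular* if for some $\Lambda\ge1$ and all $\theta,\theta'\in\Theta$,
$$\Lambda^{-1}K\preceq K_\theta\preceq\Lambda K,\qquad K_\theta-K_{\theta'}\preceq\Lambda|\theta-\theta'|K.$$

Weighted sums of finitely many fixed kernels are examples, with weights in a compact subset of $(0,\infty)$. So are Matérn kernels of fixed smoothness whose amplitude and length scale range over such a set, as one sees by comparing spectral densities.

For a regular family, $K_\theta$ defines a bounded, coercive form on the span of the $\psi_t$. Hence $K_\theta(s,t)=\langle B_\theta^{-1}\psi_s,\psi_t\rangle$ for self-adjoint operators on $H$ with
$$\Lambda^{-1}\mathrm{Id}\le B_\theta\le\Lambda\,\mathrm{Id},\qquad\|B_\theta-B_{\theta'}\|\le\Lambda^3|\theta-\theta'|.$$
Set $A_n:=\sum_{i\le n}\phi_i\otimes\phi_i$ and $P_{n,\theta}:=(B_\theta+A_n)^{-1}$. By the Woodbury identity, the usual formulas of GP regression with prior kernel $K_\theta$ read
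$$\widehat f_{n,\theta}=m+P_{n,\theta}\sum_{i\le n}y_i\phi_i,\qquad k_{n,\theta}(s,t)=\langle P_{n,\theta}\psi_s,\psi_t\rangle. \tag{2}$$
We call $\Pi_{n,\theta}:=\mathcal{GP}(\widehat f_{n,\theta},k_{n,\theta})$ the posterior, whatever the true noise law. Symbols without $\theta$ refer to $K$ itself, that is, to $B=\mathrm{Id}$. The posterior variance is $\widehat v_n(t):=k_n(t,t)$.

On any Hilbert space, $W$ denotes the centred Gaussian process whose covariance is the inner product. The *Gaussian width* $\Gamma(V)$ of a subset $V$ is the supremum of $\mathbb E\max_{v\in V'}|W(v)|$ over finite $V'\subset V$. The *posterior width*
$$\omega_n(C):=\Gamma\big(\{P_n^{1/2}\psi_t:t\in C\}\big)$$
is the expected supremum norm on $C$ of the centred posterior. It does not depend on the observed values.

## 3. Statement of Main Results

**Theorem 4** *Suppose that the design is almost surely identifying, the noise has type $(\nu,b)$, and $(K_\theta)$ is regular. If $b>0$, suppose also that $\Gamma(\{\phi_i:i\in\mathbb N\})\le L$ almost surely for a constant $L$; if $b=0$, put $L=0$. Let $C$ be a compact set on which the prior is continuous. Then $\omega_n(C)\downarrow0$ almost surely, and*
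$$\mathbb E\Big[\sup_{l\ge n}\,\sup_{\theta\in\Theta}\|\widehat f_{l,\theta}-f_0\|_C\;\Big|\;\phi\Big]\le c\,\big(\|g_0\|+\nu+b(1+L)\big)\,\omega_n(C), \tag{3}$$
*where $c$ depends only on $\Lambda$ and $p$. Consequently, for every $\epsilon>0$,*
$$\sup_\theta\|\widehat f_{n,\theta}-f_0\|_C\longrightarrow0,\qquad\sup_\theta\Pi_{n,\theta}\big(f:\|f-f_0\|_C>\epsilon\big)\longrightarrow0,$$
*almost surely and in $L^1$.*

Because of the supremum over $\theta$, the conclusion holds for any data-dependent choice $\widehat\theta_n\in\Theta$ and for any hyperprior on $\Theta$. The noise level may be fitted as well, within a compact subset of $(0,\infty)$. Indeed, replacing $\sigma^2$ by $\lambda\sigma^2$ gives the same mean as replacing $K_\theta$ by $K_\theta/\lambda$, and the same covariance up to the factor $\lambda$.

Every prior is continuous on singletons, so for $b=0$ the theorem gives almost sure pointwise convergence for every kernel. The hypotheses on the design are easy to check.

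**Proposition 5** *Consider point sampling.*

*(i) If $(t_i)$ visits every non-empty open set infinitely often, then the design is identifying. This holds almost surely if the $t_i$ are i.i.d. with full support.*

*(ii) If $T$ is compact and the prior is continuous on $T$, one may take $L=\omega_0(T)/\min_T\sigma<\infty$.*

Under i.i.d. sampling, pointwise convergence requires much less of the noise.

**Theorem 6** *Let the pairs $(\phi_i,\eta_i)$ be i.i.d. with $\|\phi_1\|\le\kappa$, $\mathbb E[\eta_1\mid\phi_1]=0$ and $\mathbb E[\eta_1^2\mid\phi_1]\le\nu^2$. Then, for $h\in H$ and $n\ge1$,*
$$\mathbb E\Big[\sup_{l\ge n}\,\langle\widehat f_l-f_0,h\rangle^2\Big]\le\big(2\|g_0\|^2+84(1+\kappa^2)\nu^2\big)\,\mathbb E\langle h,P_nh\rangle. \tag{4}$$
*If the design is almost surely identifying, then for every $t\in T$, $\widehat f_n(t)\to f_0(t)$ almost surely and in $L^2$.*

The next two theorems are converses. The first concerns the design and the prior, and makes no assumption on the noise.

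**Theorem 7** *Let the design be non-random. Suppose that $\Pi_n(\|f-f_0\|_D>\epsilon)\to0$ in probability for every $\epsilon>0$ and every countable, relatively compact $D\subset T$. Then the design is identifying and the prior is continuous on every compact set.*

The conditions on the noise are needed already for i.i.d. sampling, and every kernel with a continuous prior can be enlarged to a counterexample.

**Theorem 8** *Consider point sampling with $\sigma\equiv1$ and $f_0=m=0$. Let the $t_i$ be i.i.d. with a non-atomic law $Q$ of full support, and let the $\eta_i$ be i.i.d. and independent of $(t_i)$. Let $C\subset T$ be compact and countably infinite, and let $K_0$ be a kernel whose prior is continuous on compacts. Assume one of the following:*

*(i) $\mathbb Ee^{a|\eta_1|}=\infty$ for all $a>0$;*

*(ii) $T$ is not compact, and $\mathbb Ee^{a\eta_1^2}=\infty$ for all $a>0$;*

*(iii) $\mathbb E\eta_1^2=\infty$.*

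*Then there is a kernel $K\succeq K_0$, whose prior is continuous on compacts, such that $\|\widehat f_n\|_C$ is not bounded in probability. In case (iii), $C$ may be replaced by any singleton, and $K-K_0$ is bounded.*

If $K_0$ is strictly positive definite, so is $K$. Sets $C$ as in the theorem exist because the support of $Q$ has no isolated points. Theorems 4, 6 and 8 and Proposition 5 therefore give a classification.

**Corollary 9** *Let the sampling and the noise be as in Theorem 8, with $\eta_1$ centred. The convergence $\widehat f_n\to f_0$ holds for all kernels in the indicated class, and all $f_0\in m+H$, if and only if the condition in the last column holds. This is true both for almost sure convergence and for convergence in probability.*

| Convergence | Kernels | Domain | Exact condition |
|---|---|---|---|
| at each point | bounded | any | $\mathbb E\eta_1^2<\infty$ |
| uniform | prior continuous | compact | $\mathbb Ee^{a\lvert\eta_1\rvert}<\infty$ for some $a>0$ |
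| uniform on each compact set | prior continuous on compacts | non-compact | $\mathbb Ee^{a\eta_1^2}<\infty$ for some $a>0$ |

Our last result concerns uncertain sampling points. Suppose that the $t_i$ are independent and unobserved, with known laws $\mu_i$. We observe $f_0(t_i)+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d., centred, sub-Gaussian and independent of $(t_i)$. Following the idea of Dallaire et al. (2009), we average the kernel over the input laws. That is, we divide the $i$th observation by a constant $\sigma_i$ and use (2) with $\phi_i=\sigma_i^{-1}\int\psi_t\,\mu_i(\mathrm dt)$. The $\sigma_i$ are assumed bounded away from $0$ and $\infty$.

**Corollary 10** *In this setting, let $K$ be bounded, $m=0$, and the prior continuous on compacts. Then $\|\widehat f_n-f_0\|_C\to0$ almost surely for every $f_0\in H$ and every compact $C$ if and only if $\sum_i(\int h\,\mathrm d\mu_i)^2=\infty$ for all non-zero $h\in H$. The condition holds if $T=\mathbb R^d$ and $\mu_i=\mathcal N(x_i,\Sigma)$, where $\Sigma$ is non-singular and $(x_i)$ is dense in some non-empty open set.*

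## 4. Comparison with Prior Work

The model of Koepernik and Pfaff (2021) is point sampling with a single kernel and Gaussian noise of type $(1,0)$. Their entropy condition implies continuity of the prior on compacts. The convergence assertions of their Theorems 3 and 8 thus follow from our Theorem 4, Proposition 12 and Equation (7), and the convergence of the mean and of the posterior becomes almost sure.

Path continuity is strictly weaker than the entropy condition. A classical example has $T=\{0\}\cup\{1/j:j\ge16\}$, $f(0)=0$, and independent values $f(1/j)$ of variance $1/(\log j\log\log j)$.

Steinwart (2024) uses Banach space martingales to prove convergence of conditioned Gaussian laws without entropy conditions, for almost every observation under the Gaussian model. For a single kernel and correctly specified Gaussian noise, the qualitative part of Theorem 4 can also be reached by combining such an argument with the Cameron–Martin shift used by Koepernik and Pfaff. Our contribution lies beyond that case. With non-Gaussian noise or fitted hyperparameters, the estimator is no longer a conditional expectation under the prior.

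The closest results for non-Gaussian noise are those of Teutsch et al. (2026). They treat sub-Gaussian, sub-exponential and finite-variance noise for a fixed Hölder kernel on a compact Euclidean set, starting from the same standard error decomposition as we do. Their union bounds over a grid and over time introduce factors that grow with $n$, polynomially so under finite variance. Consistency then depends on how fast the posterior variance decays. The bounds (3) and (4) contain no such factors and need no smoothness or dimension assumption.

Teckentrup (2020) and Wynne et al. (2021) obtain rates with estimated hyperparameters, for Sobolev kernels on Euclidean domains and in terms of the fill distance. Mollenhauer et al. (2025) obtain optimal rates for the integrated squared error of ridge regression, with tuned regularization and at least three noise moments. In finite dimensions, strong consistency of least squares under the minimal design condition is due to Anderson and Taylor (1976) for Gaussian noise and to Lai et al. (1979) for bounded variances. We know of no earlier version of (3), (4) or Corollary 9.

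The proof of Theorem 4 rests on Talagrand's generic chaining and on the dual Sudakov inequality; the main new step is Lemma 15. The proof of Theorem 6 draws on the link between the jackknife and reverse martingales (Sen, 1977) and on the use of exchangeability in ridge regression (Mourtada and Rosasco, 2022).

## 5. Convergence of Posterior Variance

In this section the design is fixed. Define maps from $H$ to $H\oplus\ell^2$ by
$$J_ng:=\Big(g,\ \big(\langle g,\phi_i\rangle\mathbb 1_{\{i\le n\}}\big)_{i\in\mathbb N}\Big),\qquad R_{n,\theta}:=J_nP_{n,\theta},$$
and put $|h|_n:=\langle h,P_nh\rangle^{1/2}$. Thus $|\psi_t|_n^2=\widehat v_n(t)$. Since inversion reverses the operator order, $P_{n,\theta}$ decreases in $n$ and $P_{n,\theta}\le\Lambda P_n$.

**Lemma 11** *For $h\in H$ we have $\|R_nh\|=|h|_n$. Moreover, for $n\le l\le l'$ and $\theta,\theta'\in\Theta$:*

*(a) $\|P_{l,\theta}h\|\le\|R_{l,\theta}h\|\le\Lambda|h|_n$;*

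*(b) $\|R_{l,\theta}h-R_{l',\theta}h\|^2\le\Lambda\langle h,(P_{l,\theta}-P_{l',\theta})h\rangle$;*

*(c) $\|R_{l,\theta}h-R_{l,\theta'}h\|\le\Lambda^5|\theta-\theta'|\,|h|_n$.*

**Proof** Give $H\oplus\ell^2$ the auxiliary inner product $\langle(g,w),(g',w')\rangle_\theta:=\langle B_\theta g,g'\rangle+\langle w,w'\rangle$, for which $\|\cdot\|^2\le\Lambda\|\cdot\|_\theta^2$. For $l\le l'$,
$$\langle R_{l,\theta}h,R_{l',\theta}h\rangle_\theta=\langle(B_\theta+A_l)P_{l,\theta}h,P_{l',\theta}h\rangle=\langle h,P_{l',\theta}h\rangle.$$
This yields the first assertion, (a) and (b). For (c), write
$$R_{l,\theta}-R_{l,\theta'}=R_{l,\theta}(B_{\theta'}-B_\theta)P_{l,\theta'},$$
and use $\|R_{l,\theta}\|\le\Lambda$ and $\|P_{l,\theta'}h\|\le\Lambda|h|_n$, both of which follow from (a). ∎

**Proposition 12** *The design is identifying if and only if $\widehat v_n(t)\to0$ for all $t\in T$. In that case $P_n\to0$ strongly, and $\widehat v_n\downarrow0$ uniformly on compacts.*

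**Proof** The decreasing positive operators $P_n$ have a strong limit $P$. For $h\in H$,
$$\sum_{i\le n}\langle P_nh,\phi_i\rangle^2\le\|R_nh\|^2\le\|h\|^2.$$
By Fatou's lemma, $\sum_i\langle Ph,\phi_i\rangle^2<\infty$. If the design is identifying, then $Ph=0$. Hence $\widehat v_n\downarrow0$ pointwise, and uniformly on compacts by Dini's theorem.

Conversely, $h(t)=\langle J_nh,R_n\psi_t\rangle$ gives
$$h(t)^2\le\widehat v_n(t)\Big(\|h\|^2+\sum_{i\le n}\langle h,\phi_i\rangle^2\Big).$$
If $\widehat v_n\to0$ pointwise and the sums stay bounded, then $h=0$. ∎

**Proposition 13** *Let the prior be continuous on the compact set $C$. Then $\omega_0(C)<\infty$, and $\mathcal{GP}(0,k_{n,\theta})$ has a continuous version on $C$ whose expected supremum norm is at most $\sqrt\Lambda\,\omega_n(C)$. If the design is identifying, then $\omega_n(C)\downarrow0$.*

**Proof** Let $Z\sim\mathcal{GP}(0,K)$ be continuous on $C$. By Fernique's theorem, $\omega_0(C)=\mathbb E\|Z\|_C<\infty$. Dominated convergence gives
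$$\chi(\delta):=\mathbb E\sup_{s,t\in C,\ \rho(s,t)\le\delta}|Z(s)-Z(t)|\longrightarrow0,\qquad\delta\to0.$$
Increasing the covariance matrix of a centred Gaussian vector amounts to adding an independent centred vector. By Jensen's inequality, this cannot decrease the expectation of a seminorm.

Apply this on finite subsets of a countable dense set $D\subset C$, using $k_{n,\theta}\preceq\Lambda k_n\preceq\Lambda K$. A centred process with kernel $k_{n,\theta}$ has expected modulus of continuity at most $\sqrt\Lambda\,\chi(\delta)$ on $D$. It therefore extends from $D$ to a continuous version on $C$. The same comparison gives the bound on its norm and the monotonicity of $\omega_n(C)$.

Finally, for a finite $\delta$-net $F\subset C$,
$$\omega_n(C)\le\chi(\delta)+\sum_{t\in F}\widehat v_n(t)^{1/2}.$$
Let $n\to\infty$, using Proposition 12, and then let $\delta\to0$. ∎

## 6. Convergence of Posterior Mean

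For $u=(g,w)\in H\oplus\ell^2$ with $w$ finitely supported, put $X(u):=\langle w,\eta\rangle$. Equations (1) and (2) give
$$\langle\widehat f_{l,\theta}-f_0,h\rangle=-\langle B_\theta g_0,P_{l,\theta}h\rangle+X(R_{l,\theta}h). \tag{5}$$
Taking $h=\psi_t$ gives the error at $t$. By Lemma 11(a), the first term satisfies
$$|\langle B_\theta g_0,P_{l,\theta}h\rangle|\le\Lambda^2\|g_0\|\,|h|_n,\qquad l\ge n. \tag{6}$$
For the single kernel $K$ we may take $\Lambda=1$. Noise of type $(\nu,b)$ therefore gives
$$\mathbb E\big[(\widehat f_n(t)-f_0(t))^2\mid\phi\big]\le(\|g_0\|^2+\nu^2)\,\widehat v_n(t). \tag{7}$$

To prove Theorem 4, we must bound $X$ on the set
$$U_n:=\{0\}\cup\{R_{l,\theta}\psi_t:l\ge n,\ \theta\in\Theta,\ t\in C\}.$$
The design is fixed in the next two lemmas. The functionals $\gamma_1$ and $\gamma_2$ are defined in Appendix A.

**Lemma 14** *We have $\Gamma(U_n)\le c\,\omega_n(C)$, where $c$ depends only on $\Lambda$ and $p$.*

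**Proof** We may restrict $l$, $\theta$ and $t$ to finite sets. Fix $h$ in the span of the corresponding $\psi_t$, and let $V(h):=\{R_{l,\theta}h\}_{l,\theta}$. By Lemma 11(a), this set lies in the ball of radius $\Lambda|h|_n$ around zero.

Given $\epsilon\in(0,1]$, take an $\epsilon$-net of $\Theta$ with at most $c\epsilon^{-p}$ points. For each $\theta$ in the net, the numbers $\langle h,P_{l,\theta}h\rangle$ lie in $[0,\Lambda|h|_n^2]$. Divide this interval into $\lceil\epsilon^{-2}\rceil$ equal parts, and group the indices $l$ accordingly. By Lemma 11(b) and (c), $V(h)$ is covered by $c\epsilon^{-p-2}$ balls of radius $c\epsilon|h|_n$. Proposition A.1 shows that $Y(h):=\max_{l,\theta}|W(R_{l,\theta}h)|$ satisfies
$$\mathbb P\big(Y(h)>c\sqrt x\,|h|_n\big)\le2e^{-x},\qquad x>0.$$

Since $Y$ is a seminorm, $|Y(h)-Y(h')|\le Y(h-h')$. We may thus apply Proposition A.2(i) to $Y$ on $\{0\}\cup\{\psi_t\}_t$, with $d_1=0$ and $d_2$ a multiple of the distance given by $|\cdot|_n$. Together with Proposition A.2(ii), this yields
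$$\mathbb E\max_tY(\psi_t)\le c\,\gamma_2\big(\{0\}\cup\{\psi_t\}_t,|\cdot|_n\big)\le c\,\omega_n(C).\qquad\blacksquare$$

This suffices for sub-Gaussian noise. Exponential tails also require control of $\gamma_1$ in the supremum distance, which the Gaussian width does not provide for general sets. It does for subsets of the ranges of the $J_n$. Let $d_2$ be the norm distance on $H\oplus\ell^2$, and put $d_\infty((g,w),(g',w')):=\|w-w'\|_\infty$.

**Lemma 15** *Suppose that $\Gamma(\{\phi_i:i\in\mathbb N\})\le L$. For every finite $U\subset\bigcup_{n\ge0}J_nH$,*
$$\gamma_1(U,d_\infty)\le c\,(1+L)\,\gamma_2(U,d_2),$$
*where $c$ is universal.*

**Proof** Write each $u\in U$ as $J_{n_u}g_u$. Put $|g|_*:=\max_i|\langle g,\phi_i\rangle|$, where $i\le\max_un_u$. Let $(\mathcal A_j)$ be an admissible sequence of partitions of $U$.

Fix a cell $A\in\mathcal A_j$ of $d_2$-diameter $\Delta>0$, and set
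$$r:=c_1(1+L)2^{-j/2}\Delta.$$
The vectors $g_u$, $u\in A$, lie in a ball of radius $\Delta$. If the universal constant $c_1\ge1$ is large enough, Proposition A.3 splits $A$ into at most $2^{2^j}$ parts, within each of which $|g_u-g_v|_*\le r$.

Elements of one part may still be cut off at different indices $n_u$. In a given part, let $u^-$ and $u^+$ have the smallest and the largest such index, and put
$$I:=\{i:n_{u^-}<i\le n_{u^+},\ |\langle g_{u^+},\phi_i\rangle|>r\}.$$
The coordinates of $u^-$ vanish on $I$. Hence $|I|r^2\le d_2(u^-,u^+)^2\le\Delta^2$, and so $|I|\le2^j$. Split the part into at most $2^j+1$ classes according to the value of $|I\cap[1,n_u]|$.

Let $u,v$ be in the same class, with $n_u\le n_v$. Their coordinates differ by at most $r$ for $i\le n_u$, and both vanish for $i>n_v$. If $n_u<i\le n_v$, then $i\notin I$, so
$$|\langle g_v,\phi_i\rangle|\le|\langle g_{u^+},\phi_i\rangle|+r\le2r.$$
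Each class therefore has $d_\infty$-diameter at most $2r$.

Doing this for every cell, and leaving singletons unchanged, gives a partition $\mathcal B_j$ with at most $2^{3\cdot2^j}$ cells. Let $\mathcal C_{j+3}$ be the common refinement of $\mathcal B_0,\dots,\mathcal B_j$, which has at most $2^{2^{j+3}}$ cells. With $\mathcal C_0=\mathcal C_1=\mathcal C_2=\{U\}$, the sequence $(\mathcal C_j)$ is admissible. For every $u\in U$,
$$\sum_j2^j\operatorname{diam}_\infty\mathcal C_j(u)\le7\operatorname{diam}_2U+16c_1(1+L)\sum_j2^{j/2}\operatorname{diam}_2\mathcal A_j(u).$$
The last sum is at least $\operatorname{diam}_2U$. Take the maximum over $u$ and the infimum over $(\mathcal A_j)$. ∎

**Proof of Theorem 4** Condition on the design. Definition 2 and Chernoff's bound give
$$\mathbb P\big(|X(u)-X(v)|>\sqrt{2x}\,\nu\,d_2(u,v)+2x\,b\,d_\infty(u,v)\big)\le2e^{-x}.$$
Let $U\subset U_n$ be finite and contain $0$. By Proposition A.2 and Lemmas 15 and 14,
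$$\begin{aligned}\mathbb E\max_{u\in U}|X(u)|&\le c\big(\nu\gamma_2(U,d_2)+b\gamma_1(U,d_\infty)\big)\\&\le c\big(\nu+b(1+L)\big)\Gamma(U)\le c\big(\nu+b(1+L)\big)\omega_n(C).\end{aligned}$$
Lemma 15 is not needed if $b=0$. Since $X(R_{l,\theta}\psi_t)$ is continuous in $(\theta,t)$, monotone convergence extends the bound to all of $U_n$. For $t\in C$ we have $|\psi_t|_n\le\sqrt{\pi/2}\,\omega_n(C)$, so (5) and (6) give (3).

By Proposition 13, $\omega_n(C)\downarrow0$ almost surely, and $\omega_n(C)$ is bounded by the finite constant $\omega_0(C)$. The supremum in (3) thus decreases in $n$, and its expectation tends to zero. It therefore tends to zero almost surely and in $L^1$. Finally, Markov's inequality and Proposition 13 give
$$\Pi_{n,\theta}(\|f-f_0\|_C>\epsilon)\le\epsilon^{-1}\big(\|\widehat f_{n,\theta}-f_0\|_C+\sqrt\Lambda\,\omega_n(C)\big).\qquad\blacksquare$$

We now work under the assumptions of Theorem 6. Fix $h\in H$, and put
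$$X_n:=X(R_nh),\qquad\delta_n:=\mathbb E\big[|h|_{n-1}^2-|h|_n^2\big].$$
Let $\mathcal S_n$ be the $\sigma$-algebra of events, determined by the sequence of pairs $(\phi_i,\eta_i)$, that are invariant under permutations of the first $n$ pairs. These $\sigma$-algebras decrease, and $X_n$ is $\mathcal S_n$-measurable. The next lemma shows that $(X_n)$ is a reverse martingale up to a small drift.

**Lemma 16** *With $D_n:=\mathbb E[X_n-X_{n-1}\mid\mathcal S_n]$,*
$$\mathbb EX_n^2\le\nu^2n\delta_n,\qquad\mathbb E(X_n-X_{n-1})^2\le\nu^2\delta_n,\qquad\mathbb ED_n^2\le(1+\kappa^2)\nu^2\frac{\delta_n}{n}.$$

**Proof** For $i\le n$, let $P_n^i$ and $X_n^i$ be computed from the first $n$ pairs with the $i$th omitted. Put
$$w_i:=\langle P_nh,\phi_i\rangle,\qquad a_i:=1+\langle P_n^i\phi_i,\phi_i\rangle\in[1,1+\kappa^2].$$
The Sherman–Morrison formula gives
$$P_n^i\phi_i=a_iP_n\phi_i,\qquad P_n^i=P_n+a_i\,P_n\phi_i\otimes P_n\phi_i. \tag{8}$$
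By exchangeability, $\mathbb E[a_iw_i^2]=\mathbb E\langle h,(P_n^i-P_n)h\rangle=\delta_n$ for each $i\le n$. Given $\phi$, the $\eta_i$ are independent and centred, with variances at most $\nu^2$. The first bound follows from $X_n=\sum_iw_i\eta_i$ and $a_i\ge1$.

Let $G:=\mathrm{Id}-(\langle P_n\phi_i,\phi_j\rangle)_{i,j\le n}$. This is the inverse of $\mathrm{Id}+(\langle\phi_i,\phi_j\rangle)_{i,j\le n}$, so $0\le G\le\mathrm{Id}$. By (8), $G_{ii}=1/a_i$. With $S:=\sum_{j\le n}\eta_j\phi_j$, Equation (8) also gives
$$X_n-X_n^i=\langle h,P_nS\rangle-\langle h,P_n^i(S-\eta_i\phi_i)\rangle=a_iw_i(G\eta)_i.$$
Its conditional second moment is at most $\nu^2a_i^2w_i^2(G^2)_{ii}\le\nu^2a_iw_i^2$. Taking $i=n$ proves the second bound.

Averaging over permutations gives
$$D_n=\frac1n\sum_{i\le n}(X_n-X_n^i)=\frac1n\sum_{i\le n}a_iw_i(G\eta)_i.$$
Since $\|G\|\le1$, we have $\mathbb E[D_n^2\mid\phi]\le\nu^2n^{-2}\sum_ia_i^2w_i^2$. The third bound follows from $a_i\le1+\kappa^2$. ∎

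**Proof of Theorem 6** Put $\Delta:=\sum_{i=n+1}^{2n}\delta_i$ and $\xi_i:=X_i-X_{i-1}-D_i$. Then $\xi_i$ is $\mathcal S_{i-1}$-measurable, $\mathbb E[\xi_i\mid\mathcal S_i]=0$, and $\mathbb E\xi_i^2\le\nu^2\delta_i$. Choose $l_0\in\{n+1,\dots,2n\}$ with $\delta_{l_0}\le\Delta/n$. We have
$$\max_{n\le l\le2n}|X_l|\le|X_{l_0}|+2\max_{n<j\le2n}\Big|\sum_{i=j}^{2n}\xi_i\Big|+\sum_{i=n+1}^{2n}|D_i|.$$
The first term has $L^2$ norm at most $\nu\sqrt{2\Delta}$, by Lemma 16. The second has norm at most $4\nu\sqrt\Delta$, by Doob's inequality in reversed time. The third has norm at most $\nu\sqrt{(1+\kappa^2)\Delta}$, by Lemma 16, the Cauchy–Schwarz inequality and $\sum_{i=n+1}^{2n}1/i\le1$. As $(5+\sqrt2)^2<42$,
$$\mathbb E\max_{n\le l\le2n}X_l^2\le42(1+\kappa^2)\nu^2\Delta.$$

Apply this with $n,2n,4n,\dots$ and add, using $\sum_{i>n}\delta_i\le\mathbb E|h|_n^2$. Together with (5) and (6), this proves (4). If the design is identifying, the right-hand side of (4) tends to zero by Proposition 12 and dominated convergence. Taking $h=\psi_t$ proves the last assertion. ∎

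**Remark 17** For smooth kernels, (4) also gives uniform convergence. Let $T=[0,1]^d$, and suppose that $H$ embeds continuously in the Sobolev space of order $\beta>d$. For $d/2<\beta'<\beta-d/2$, the embedding of $H$ in the Sobolev space of order $\beta'$ is Hilbert–Schmidt, and that space embeds in $C(T)$. Hence $\|g\|_T^2\le\sum_j\langle g,h_j\rangle^2$ on $H$, for some vectors with $\sum_j\|h_j\|^2<\infty$. Summing (4) over the $h_j$ shows that $\|\widehat f_n-f_0\|_T\to0$ almost surely for identifying designs.

It remains to prove Proposition 5 and Corollary 10.

**Proof of Proposition 5** A non-zero $h\in H$ is continuous, so $|h|/\sigma$ is bounded away from zero on some non-empty open set. This gives the first claim of (i). The second follows from the Borel–Cantelli lemma applied to a countable base (Koepernik and Pfaff, 2021, Proposition 4). Part (ii) follows from $|W(\phi_i)|\le|W(\psi_{t_i})|/\min_T\sigma$ and Proposition 13. ∎

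**Proof of Corollary 10** Model (1) holds with
$$\eta_i=\sigma_i^{-1}\Big(f_0(t_i)-\int f_0\,\mathrm d\mu_i+\varepsilon_i\Big).$$
Since $K$ is bounded, so is $f_0$. By Hoeffding's lemma, the noise has type $(\nu,0)$ for some $\nu$. The stated condition says that the design is identifying, so it is sufficient by Theorem 4.

If it fails, then $\lim_n\widehat v_n(t)>0$ for some $t$, by Proposition 12. For $f_0=\psi_t$, the error at $t$ has mean $-\widehat v_n(t)$ by (5), and it is bounded in $L^2$ by (7). It cannot tend to zero in probability.

In the Gaussian example, suppose that the series converges for some $h\in H$. The real analytic function $x\mapsto\int h\,\mathrm d\mathcal N(x,\Sigma)$ then vanishes on an open set, and hence everywhere. The translates of a Gaussian density span a dense subspace of $L^1(\mathbb R^d)$, by Wiener's theorem. Since $h$ is bounded and continuous, $h=0$. ∎

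## 7. Necessity of the Assumptions

**Proof of Theorem 7** By Lemma 11, $Z_n(t):=W(R_n\psi_t)$ has law $\mathcal{GP}(0,k_n)$. Its symmetry gives
$$\mathbb P(\|Z_n\|_D>\epsilon)\le2\,\Pi_n(\|f-f_0\|_D>\epsilon).$$
The left-hand side is non-random, so it tends to zero. Taking $D$ to be a singleton gives $\widehat v_n(t)\to0$ for all $t$. By Proposition 12, the design is identifying.

Now let $D$ be countable and dense in a compact set $C$. The operator $R_0-R_n$ has finite rank, so $Z_0-Z_n$ has a continuous version. Along a subsequence, $\|Z_n\|_D\to0$ almost surely. These versions are then uniformly Cauchy on $D$, and hence on $C$. Their limit is continuous, and it is a version of $Z_0$ because $\widehat v_n\to0$ pointwise. ∎

We now work in the setting of Theorem 8. The idea is to add features to the kernel, each of which is seen by only a few of the first $n$ observations.

Let $\widetilde\eta_i:=\eta_i-\eta_i'$, where $(\eta_i')$ is an independent copy of the noise. For $r\ge1$, let $\Xi_1,\Xi_2,\dots$ be independent copies of
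$$\Xi:=\frac{\sqrt r}{r+N}\sum_{i\le N}\widetilde\eta_i,$$
where $N$ is Poisson with mean $r$ and independent of $(\widetilde\eta_i)$.

**Lemma 18** *Let $K'$ be a kernel, let $x,z_1,\dots,z_M\in T$ be distinct, and let $a>0$ and $r\ge1$. There are radii $\tau_n\to0$ and, for each large $n$, continuous functions $\alpha_j,\beta_j\colon T\to[0,1]$, $j\le M$, with the following properties.*

*(a) The $2M$ sets $\{\alpha_j>0\}$ and $\{\beta_j>0\}$ are disjoint, their total $Q$-mass is $O(1/n)$, and each $\beta_j$ vanishes outside the open ball $B(x,\tau_n)$.*

*(b) Put $e_j:=a\alpha_j+r^{-1/2}\beta_j$. For every $\lambda>0$, the posterior mean for the kernel $K'(s,t)+\sum_je_j(s)e_j(t)$ satisfies*
$$\liminf_{n\to\infty}\mathbb P\Big(\max_{j\le M}|\widehat f_n(z_j)|>\lambda\Big)\ge\frac12\,\mathbb P\Big(a\max_{j\le M}|\Xi_j|>2\lambda\Big).$$

**Proof** Since $Q$ has full support, we can choose $\tau_n\to0$ with $Q(B(x,\tau_n))\ge Mr/n$ for large $n$. Since $Q$ is non-atomic, this ball contains disjoint Borel sets $E_1,\dots,E_M$ of mass $r/n$ each. Approximate them from inside by closed sets, and surround these closed sets and the points $z_j$ by sufficiently small disjoint open sets. Urysohn's lemma gives functions as in (a) with
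$$\alpha_j(z_j)=1,\qquad Q(\alpha_j\ne0)+Q(\beta_j\ne\mathbb 1_{E_j})\le n^{-2}.$$

Put $I_j:=\{i\le n:t_i\in E_j\}$ and $I:=\bigcup_jI_j$. The counts $|I_j|$ converge jointly in law to independent Poisson variables with mean $r$. With probability at least $1-M/n$, we have $e_j(t_i)=r^{-1/2}\mathbb 1_{\{i\in I_j\}}$ for all $i\le n$ and $j\le M$. We work on this event.

Update the prior first with the observations outside $I$. All $e_j$ vanish at those points, so the resulting kernel is
$$k(s,t)=k'(s,t)+\sum_je_j(s)e_j(t),$$
where $k'$ is the corresponding posterior kernel for $K'$. For fixed $n_0$, the set $I$ misses $\{1,\dots,n_0\}$ with probability tending to one. In that case $k'(t,t)$ is at most the posterior variance for $K'$ after the first $n_0$ observations. This variance is continuous in $t$. By Propositions 5 and 12, it tends to zero almost surely at $x,z_1,\dots,z_M$ as $n_0\to\infty$. Hence $k'\to0$ in probability, uniformly over pairs of points in $B(x,\tau_n)\cup\{z_1,\dots,z_M\}$.

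Now update with the observations in $I$, and write $\boldsymbol t_I=(t_i)_{i\in I}$. Their coefficients in $\widehat f_n(z_j)$ form the vector
$$k(z_j,\boldsymbol t_I)\big(k(\boldsymbol t_I,\boldsymbol t_I)+\mathrm{Id}\big)^{-1}.$$
If $k'$ were zero, the coefficient of $y_i$ would be $a\sqrt r\,(r+|I_j|)^{-1}\mathbb 1_{\{i\in I_j\}}$. As $|I|$ is bounded in probability, the true vector differs from this one by a term tending to zero in probability.

Let $\widehat f_n'$ be computed with $\eta_i$ replaced by $\eta_i'$ for $i\in I$. It has the same law as $\widehat f_n$, and $(\widehat f_n(z_j)-\widehat f_n'(z_j))_{j\le M}$ converges in law to $(a\Xi_j)_{j\le M}$. The triangle inequality and the portmanteau theorem give (b). ∎

**Proof of Theorem 8** We first find, for each $q\in\mathbb N$, parameters $M,a,r$ such that
$$\mathbb P\Big(a\max_{j\le M}|\Xi_j|>2q\Big)\ge\frac13,\qquad a\sqrt{\log(2M)}\le2^{-q}, \tag{9}$$
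and, in cases (i) and (iii), also
$$r^{-1/2}\sqrt{\log(2M)}\le2^{-q}. \tag{10}$$
Put $\pi(y):=\mathbb P(|\widetilde\eta_1|>y)$. If $y_0$ is a median of $|\eta_1|$, then $\pi(y)\ge\frac12\mathbb P(|\eta_1|>y+y_0)$. Thus $\widetilde\eta_1$ inherits the hypothesis on the moments of $\eta_1$, and $\pi>0$.

*Cases (i) and (ii).* For $r\ge1$ we have $\mathbb P(1\le N\le2r)\ge1-e^{-1}-\frac12>\frac18$. By symmetry, any non-empty sum of the $\widetilde\eta_i$ exceeds $y$ in absolute value with probability at least $\pi(y)/2$. Hence $\mathbb P(|\Xi|>y/(3\sqrt r))\ge\pi(y)/16$. With $M:=\lceil16/\pi(y)\rceil$ and $a:=2^{-q}/\sqrt{\log(2M)}$,
$$\mathbb P\Big(a\max_{j\le M}|\Xi_j|>\frac{ay}{3\sqrt r}\Big)\ge1-e^{-1}.$$

In case (i), $\liminf_{y\to\infty}\log(2M)/y=0$. Take $r=4^q\log(2M)$, which satisfies (10). The threshold is then $4^{-q}y/(3\log(2M))$, and it exceeds $2q$ for suitable $y$.

In case (ii), $\liminf_{y\to\infty}\log(2M)/y^2=0$. Take $r=1$. The threshold is $2^{-q}y/(3\sqrt{\log(2M)})$, which again exceeds $2q$ for suitable $y$.

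*Case (iii).* Take $M=1$ and $a=2^{-q}$. Define $\Xi^y$ like $\Xi$, with $\widetilde\eta_i$ replaced by $\widetilde\eta_i\mathbb 1_{\{|\widetilde\eta_i|\le y\}}$. By symmetry, $2\Xi^y-\Xi$ has the law of $\Xi$, so $\mathbb P(|\Xi|>\lambda)\ge\frac12\mathbb P(|\Xi^y|>\lambda)$ for all $\lambda$. As $r\to\infty$, $\Xi^y$ converges in law to a centred Gaussian with variance $\frac14\mathbb E[\widetilde\eta_1^2\mathbb 1_{\{|\widetilde\eta_1|\le y\}}]$. This variance is unbounded in $y$. Choosing first $y$ and then $r$ large gives (9) and (10).

*Construction of the kernel.* Choose points $x_q\notin C$. In case (ii), choose them to have no convergent subsequence. Starting from $K_0$ and $n_0=1$, define $K_q$ by Lemma 18, applied with $K'=K_{q-1}$, $x=x_q$, the parameters just found, and distinct $z_1,\dots,z_M\in C$. In case (iii) only one point of $C$ is needed.

Let $S_q$ be the set on which some feature added at stage $q$ is non-zero. By Lemma 18 and (9), we can take $n=n_q>n_{q-1}$ so large that
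$$\tau_{n_q}\le1/q,\qquad n_{q-1}Q(S_q)\le2^{-q}/16,$$
and that $\mathbb P(\|\widehat f_{n_q}\|_C>q)\ge1/8$ for the kernel $K_q$. Put $K:=\lim_qK_q$.

A centred process with kernel $K$ is obtained by adding, to an independent process with kernel $K_0$, the series
$$\sum_q\sum_{j\le M_q}\zeta_{q,j}\big(a_q\alpha_{q,j}+r_q^{-1/2}\beta_{q,j}\big),$$
where the $\zeta_{q,j}$ are independent standard Gaussians. Within a stage, the functions are non-zero on disjoint sets, and $\mathbb E\max_{j\le M}|\zeta_{q,j}|\le\sqrt{2\log(2M)}$. By (9), the part involving the $\alpha_{q,j}$ converges uniformly almost surely. In cases (i) and (iii), so does the part involving the $\beta_{q,j}$, by (10). In case (ii), that part is locally a finite sum, because the balls $B(x_q,1/q)$ form a locally finite family. The prior is therefore continuous on compacts. The same bounds show that $K_q\to K$ locally uniformly, so $K$ is a kernel, and that $K-K_0$ is bounded in case (iii).

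With probability at least $15/16$, none of $t_1,\dots,t_{n_q}$ lies in $\bigcup_{q'>q}S_{q'}$. On this event $K(\cdot,t_i)=K_q(\cdot,t_i)$ for all $i\le n_q$, so the two kernels give the same $\widehat f_{n_q}$. For the kernel $K$, we conclude that $\mathbb P(\|\widehat f_{n_q}\|_C>q)\ge1/16$ for every $q$. ∎

## 8. Conclusion and Outlook

For a true function in $m+H$, a fixed design and sub-Gaussian noise, the GP posterior is strongly consistent on compacts exactly when the design is identifying and the prior is continuous on compacts. Consistency survives fitting hyperparameters within a regular family, and it extends to uncertain sampling points. Corollary 9 shows how far the noise may depart from the Gaussian model.

We have kept the assumption $f_0-m\in H$, so our results do not address the conjecture of Koepernik and Pfaff about the whole support of the prior. The noise conditions are exact for classes of kernels, and an individual kernel may tolerate heavier tails, as in Remark 17. Theorem 7 concerns the posterior distribution. It would be interesting to characterize the kernels for which the posterior mean alone is uniformly consistent.

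## Appendix A. Gaussian Processes and Chaining

Let $(U,d)$ be a finite pseudometric space. An *admissible sequence* is a sequence of successively finer partitions $\mathcal A_j$ of $U$ with $\mathcal A_0=\{U\}$ and $|\mathcal A_j|\le2^{2^j}$. Writing $\mathcal A_j(u)$ for the cell containing $u$, set
$$\gamma_\alpha(U,d):=\inf_{(\mathcal A_j)}\max_{u\in U}\sum_{j\ge0}2^{j/\alpha}\operatorname{diam}_d\mathcal A_j(u),\qquad\alpha\in\{1,2\}.$$

**Proposition A.1** (Dudley's bound and Gaussian concentration; Ledoux and Talagrand, 1991, Theorem 11.17 and Lemma 3.1) *Let $V$ be a finite set of vectors of norm at most $r$ in a Hilbert space. Suppose that, for every $\epsilon\in(0,1]$, it is covered by at most $A\epsilon^{-q}$ balls of radius $\epsilon r$. Then $\mathbb P(\max_{v\in V}|W(v)|>cr\sqrt x)\le2e^{-x}$ for all $x>0$, where $c$ depends only on $A$ and $q$.*

**Proposition A.2** (Generic chaining and the majorizing measure theorem; Talagrand, 2014, Theorems 2.2.23 and 2.4.1; Dirksen, 2015, Theorem 3.5) *There is a universal constant $c$ with the following properties.*

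*(i) Let $d_1,d_2$ be pseudometrics on a finite set $U$. If a real process satisfies*
$$\mathbb P\big(|X_u-X_v|>\sqrt x\,d_2(u,v)+x\,d_1(u,v)\big)\le2e^{-x}$$
*for all $u,v\in U$ and $x>0$, then $\mathbb E\max_{u,v}|X_u-X_v|\le c(\gamma_1(U,d_1)+\gamma_2(U,d_2))$.*

*(ii) Every finite subset $V$ of a Hilbert space satisfies $\gamma_2(V,\|\cdot\|)\le c\,\Gamma(V)$.*

**Proposition A.3** (Dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986; Ledoux and Talagrand, 1991, Section 3.3) *Let $\Phi$ be a finite subset of a Euclidean space, and let $r>0$. The unit ball can be covered by at most $\exp(c\,\Gamma(\Phi)^2/r^2)$ sets of diameter at most $r$ in the seminorm $g\mapsto\max_{\varphi\in\Phi}|\langle g,\varphi\rangle|$, where $c$ is universal.*
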